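\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}

\title{A Short Proof of Gaussian Approximation\\ for Graphical Model Testing under Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhai, Zhong and Wu recently proved a Berry--Esseen type bound for a test of the conditional independence graph of a high-dimensional Gaussian time series with long memory.
Their proof rests on an earlier theorem, itself obtained from martingale approximation, truncation, triadic blocking and a high-dimensional central limit theorem.
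We give a direct proof that needs none of these.
The linearized statistic is a maximum of Gaussian quadratic forms, and a single interpolation with a drifting threshold compares it with its long-run Gaussian limit.
The only result quoted for this purpose is Nazarov's inequality.
We recover the theorem in full, under fewer conditions and with better dependence on the sample size and the sparsity.
The companion theorem on the block bootstrap follows from one further short argument.
\end{abstract}

\section{Introduction}

A test of a hypothesized graph for a high-dimensional time series has to be calibrated against the maximum of many dependent residuals.
Under long memory the autocovariances need not be summable, which makes a reduction to independent blocks laborious.
This paper shows that, for Gaussian data, the null distribution can be found without any such reduction.

We consider the test of \citet{zzw}, whose statistic goes back to the i.i.d.\ construction of Le et al.\ described there.
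Its main guarantee, their Theorem 1, bounds the Kolmogorov distance between the statistic and a Gaussian maximum.
The proof expands local inverses to second order and invokes Theorem 1 of \citet{zkw}, both for the data and for a transformed process.
It then passes to the long-run covariance by the comparison inequality of \citet{cck15}.
Most of the work lies in the imported theorem, which takes a martingale approximation, an $m$-dependent approximation, conditionally independent triadic blocks, and two applications of a high-dimensional central limit theorem.
We know of no other proof.
The sharp bounds of \citet{jpw} assume summable physical dependence and so do not cover the long-memory range.

Another literature approximates Gaussian functionals by integration by parts \citep{chatterjee,np}.
The work closest to ours is \citet{koike}, who treats maxima of Gaussian quadratic forms by interpolation and a Stein kernel, and we adopt this framework.
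His bound is a cube root of the kernel error.
Here it would give $n^{-1/6}$ at best, whereas the exponent in \citet{zzw} approaches $1/4$ as the memory shortens.
The square-root bound for Stein kernels is due to \citet{cckk22}.
We prove the version we need from scratch, using two existing devices.
One is the logistic smooth indicator of \citet{mcfadden}, used for Gaussian approximation by \citet{gz} and \citet{cckk26}.
The other is a threshold that moves during the interpolation, which appears, for sums of random vectors, in Appendix B of \citet{widths}.
They fit together because the Hessian of the logistic indicator is dominated pointwise by its derivative in the threshold.
A linear drift of the threshold therefore absorbs the interpolation error.

The paper makes three contributions.
\begin{enumerate}
\item We give a {\bf short, self-contained proof} of Theorem 1 of \citet{zzw}.
Temporal dependence enters only through three elementary sums of autocovariance bounds, and the interpolation ends directly at the long-run covariance.
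\item The proof gives a {\bf stronger bound}.
An exact identity replaces the second-order expansion and lowers the sparsity factor from $s_0^2$ to $s_0$.
The power of $n$ improves, and two of the original assumptions are not needed.
\item We also derive their Theorem 2 on the {\bf block bootstrap}, again without \citet{zkw}.
This part plays no role in the proof of the main theorem.
\end{enumerate}

Section \ref{sec:method} recalls the model and the test, and Section \ref{sec:theory} states the results.
Appendix \ref{app:misc} fixes notation and states the inequalities that we quote.
All proofs are in Appendix \ref{app:proofs}.

\section{Methodology}\label{sec:method}

The model and the procedures in this section are those of \citet{zzw}.
The data are $X_1,\dots,X_n\in\R^p$, where $X_t=\sum_{h\ge0}A_h\epsilon_{t-h}$ with i.i.d.\ innovations $\epsilon_t\sim N(0,I_d)$.

\begin{condition}\label{cond:decay}
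For some $\beta>3/4$ and $C_0>0$, every row of $A_h$ has Euclidean norm at most $C_0(1\vee h)^{-\beta}$.
\end{condition}

Long memory is allowed when $\beta\le1$.
Let $\Sigma=\E[X_tX_t^\top]$ and $\Omega=\Sigma^{-1}$.
The null hypothesis $H_0$ says that the support of $\Omega$ is a given graph $E_0$.

\subsection{Direct Statistic}

Put $S_{0,j}=\{j\}\cup\{i:(i,j)\in E_0\}$ and $s_0=\max_j|S_{0,j}|$.
Let $B_{0,j}$ be the matrix with columns $e_i$, $i\in S_{0,j}$, and let $\mathcal J_0=\{(i,j):i\notin S_{0,j}\}$.
We take $s_0<n$ and $\mathcal J_0\neq\emptyset$, so that $n,p\ge2$.
With $\hat\Sigma_n=n^{-1}\sum_{t=1}^nX_tX_t^\top$, define
\begin{align*}
P_j&=B_{0,j}(B_{0,j}^\top\Sigma B_{0,j})^{-1}B_{0,j}^\top,
&\bm\omega_{0,j}&=P_je_j,
&\bm u_{ij}&=e_i-P_j\Sigma e_i,\\
\hat P_j&=B_{0,j}(B_{0,j}^\top\hat\Sigma_n B_{0,j})^{-1}B_{0,j}^\top,
&\hat{\bm\omega}_{0,j}&=\hat P_je_j,
&\hat{\bm u}_{ij}&=e_i-\hat P_j\hat\Sigma_n e_i,
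\end{align*}
with $\hat P_j=0$ if the inverse does not exist.
The test statistic is
\[
\hat T_n=\sqrt n\max_{(i,j)\in\mathcal J_0}|e_i^\top\hat\Sigma_n\hat{\bm\omega}_{0,j}|.
\]

\subsection{Block Bootstrap}

For a block length $l$ and $r=l,\dots,n$, let
\[
\hat Z_r=\max_{(i,j)\in\mathcal J_0}\Bigl|\frac1{\sqrt l}\sum_{t=r-l+1}^r\hat{\bm u}_{ij}^\top(X_tX_t^\top-\hat\Sigma_n)\hat{\bm\omega}_{0,j}\Bigr|.
\]
Critical values for $\hat T_n$ are quantiles of the empirical distribution function $\hat F_{n,l}$ of $\hat Z_l,\dots,\hat Z_n$.

\section{Theoretical Guarantee for the Direct Statistic}\label{sec:theory}

\subsection{Gaussian Approximation}

Write $D=\hat\Sigma_n-\Sigma$ and $L=\log(pn)$.
The score vector $\mathcal X_t$ has coordinates $\bm u_{ij}^\top(X_tX_t^\top-\Sigma)\bm\omega_{0,j}$ for $(i,j)\in\mathcal J_0$, and the linearized statistic is $T_n^{\mathrm L}=|n^{-1/2}\sum_{t=1}^n\mathcal X_t|_\infty$.
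The Gaussian target is $G\sim N(0,\Xi)$ with $\Xi=\sum_{k\in\mathbb Z}\cov(\mathcal X_0,\mathcal X_k)$.
For a real random variable $T$, put
\[
d_G(T)=\sup_{u\in\R}\bigl|\P(T\le u)-\P(|G|_\infty\le u)\bigr|.
\]

\begin{condition}\label{cond:norms}
$|\Sigma|_1\le C_\Sigma$ and $\max_j|(B_{0,j}^\top\Sigma B_{0,j})^{-1}|_1\le C_A$.
\end{condition}

\begin{condition}\label{cond:var}
Every diagonal entry of $\Xi$ is at least $c_1>0$.
\end{condition}

Conditions \ref{cond:decay}--\ref{cond:var} are among the assumptions of \citet{zzw}.
We do not use their bound on $|\Omega|_1$, or their lower bound on the long-run variances of the entries of $\hat\Sigma_n$.

The first ingredient is an exact formula for the residuals.

\begin{proposition}\label{prop:identity}
Assume Condition \ref{cond:norms} and $H_0$.
If $2C_As_0|D|_\infty\le1$, then for all $(i,j)\in\mathcal J_0$,
\[
e_i^\top\hat\Sigma_n\hat{\bm\omega}_{0,j}=\bm u_{ij}^\top D\hat{\bm\omega}_{0,j},
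\qquad
|\hat{\bm\omega}_{0,j}-\bm\omega_{0,j}|_1+|\hat{\bm u}_{ij}-\bm u_{ij}|_1\le Cs_0|D|_\infty,
\]
and hence $|\hat T_n-T_n^{\mathrm L}|\le C\sqrt n\,s_0|D|_\infty^2$.
Here $C$ depends only on $C_\Sigma$ and $C_A$.
\end{proposition}

The proof is in Appendix \ref{app:identity}.
The second ingredient compares a maximum of quadratic forms with a Gaussian maximum.
It holds for an arbitrary covariance matrix $\Xi$.

\begin{proposition}\label{prop:compare}
Let $\xi$ be a standard Gaussian vector, let $M_1,\dots,M_q$ be symmetric matrices, and set
\[
Q_a=\xi^\top M_a\xi-\tr M_a,\qquad \tau_{ab}=2\xi^\top M_aM_b\xi .
\]
Let $G\sim N(0,\Xi)$ in $\R^q$.
For all $\delta,x>0$ and $u\in\R$,
\[
\P(|Q|_\infty\le u)\le\P\bigl(|G|_\infty\le u+4\sqrt{\delta x}\bigr)+3qe^{-x}+x\,\E\Bigl(\frac{|\tau-\Xi|_\infty}{\delta}-1\Bigr)_+ .
\]
The same inequality holds with $Q$ and $G$ exchanged.
\end{proposition}

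The proof is in Appendix \ref{app:compare}.
To apply it we need bounds on $\Gamma_k=\cov(X_t,X_{t-k})$.
By Condition \ref{cond:decay} and the Cauchy--Schwarz inequality,
\[
|\Gamma_k|_\infty\le\gamma_k:=C_0^2\sum_{h\ge0}(1\vee h)^{-\beta}\bigl(1\vee(h+|k|)\bigr)^{-\beta}.
\]
We summarize this envelope by
\[
v=1\vee\Bigl(\sum_{k\in\mathbb Z}\gamma_k^2\Bigr)^{1/2},
\qquad
\rho_n=\frac1{\sqrt n}\sum_{|k|<n}\gamma_k+\Bigl(\sum_{k\in\mathbb Z}\Bigl(1\wedge\frac{|k|}n\Bigr)\gamma_k^2\Bigr)^{1/2}.
\]
The rate to be matched is
\[
\Psi(p,n)=L^{(5\tilde\beta+12)/(4\tilde\beta+8)}\,n^{-\theta},
\qquad
\theta=\frac{\tilde\beta}{4\tilde\beta+8},
\qquad
\tilde\beta=(4\beta-3)\wedge(2\beta-1).
\]

\begin{theorem}\label{thm:ga}
Under Conditions \ref{cond:decay}--\ref{cond:var} and $H_0$,
\begin{equation}\label{eq:general}
d_G(\hat T_n)\le C\sqrt{v\rho_n}\,L^{5/4}+C\frac{v^2s_0L^{3/2}}{\sqrt n},
\end{equation}
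where $C$ depends only on $c_1,C_\Sigma,C_A$.
Consequently, with $C$ depending only on $C_0,c_1,C_\Sigma,C_A$,
\begin{equation}\label{eq:source}
d_G(\hat T_n)\le C\Psi(p,n)+C\frac{s_0^2L^{3/2}}{\sqrt n}.
\end{equation}
\end{theorem}

Theorem 1 of \citet{zzw} is \eqref{eq:source} with an additional term $Cp^2\exp(-cn/s_0^2)$ on the right, so it follows at once.
As in their statement, the constant in \eqref{eq:source} does not involve $\beta$.
For a fixed $\beta\ne1$, Lemma \ref{lem:rates} below turns \eqref{eq:general} into the sharper bound
\[
d_G(\hat T_n)\le C_\beta\Bigl\{\frac{L^{5/4}}{n^{(\tilde\beta\wedge1)/4}}+\frac{s_0L^{3/2}}{\sqrt n}\Bigr\}.
\]
Theorem \ref{thm:ga} is proved in Appendix \ref{app:ga}.

\subsection{Block Bootstrap}

The same estimates control the bootstrap error in expectation.

\begin{theorem}\label{thm:boot}
Assume Conditions \ref{cond:decay}--\ref{cond:var} and $H_0$.
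Given $0<\epsilon<1$, let
\[
\phi=\frac{2\tilde\beta+4}{(3-\epsilon)\tilde\beta+4},\qquad
\psi=\frac{(5\tilde\beta+12)(1-\epsilon)}{(3-\epsilon)\tilde\beta+4},\qquad
l\asymp n^\phi\log^\psi p,\quad l\le n,
\]
and put $\mathfrak R=\Psi(p,n)^\phi+s_0^2L^{3/2}/\sqrt n+s_0L^2\sqrt{l/n}$.
Then
\[
\E\sup_{u\in\R}\bigl|\hat F_{n,l}(u)-\P(\hat T_n\le u)\bigr|\le C\mathfrak R,
\]
where $C$ depends only on $C_0,c_1,C_\Sigma,C_A$ and the constants implicit in the choice of $l$.
\end{theorem}

By Markov's inequality, the supremum is at most $C\mathfrak R^{1-\epsilon}$ with probability at least $1-\mathfrak R^\epsilon$.
This implies Theorem 2 of \citet{zzw}, whose aggregate rate is $\mathfrak R+p^2\exp(-cn/s_0^2)$.
The proof is in Appendix \ref{app:boot}.

\section{Concluding Remark}

The proof of \eqref{eq:general} never uses the moving-average representation.
It applies to any centered stationary Gaussian process with an even, square-summable envelope $\gamma_k\ge|\Gamma_k|_\infty$.
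The restriction $\beta>3/4$ is exactly what makes our envelope square-summable.
The argument does rely on Gaussianity, whereas \citet{zkw} note that their blocking method extends to other innovations.
We do not claim that the rates are optimal, and we have not revisited the two-sample and consistency-empowered extensions of \citet{zzw}.

\appendix

\section{Miscellaneous Contents}\label{app:misc}

\subsection{Notation}

We write $|\cdot|_\infty$ for the largest absolute entry, and $|\cdot|_1$ for the $\ell_1$ norm of a vector or the largest absolute column sum of a matrix.
The spectral and Frobenius norms are $|\cdot|_\op$ and $|\cdot|_\F$, and $e_i$ is the $i$th coordinate vector.
The value of $C$ may change between occurrences, with the dependence allowed in the statement being proved.
Note that $L\ge\log4>1$.

\subsection{Quoted Inequalities}

Nazarov's inequality \citep[Theorem 1]{cck17} concerns a centered Gaussian vector $Y\in\R^m$ whose coordinates have variance at least $\sigma^2>0$.
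It states that $\P(Y\le y+\eta)-\P(Y\le y)\le\eta(\sqrt{2\log m}+2)/\sigma$ for all $y\in\R^m$ and $\eta>0$, where the inequalities inside $\P$ are coordinatewise.
Under Condition \ref{cond:var}, the choice $Y=(G,-G)$ gives
\begin{equation}\label{eq:nazarov}
\sup_{u\in\R}\P(u<|G|_\infty\le u+\eta)\le C\eta\sqrt L .
\end{equation}
Hence, for any random variables $T,T'$ on a common space,
\begin{equation}\label{eq:transfer}
d_G(T)\le d_G(T')+\P(|T-T'|>\eta)+C\eta\sqrt L .
\end{equation}

For Theorem \ref{thm:boot} only, we also use the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}.
If $F_m$ is the empirical distribution function of $m$ i.i.d.\ draws from $F$, then $\P(\sup|F_m-F|>y)\le2e^{-2my^2}$ for $y>0$.
In particular, $\E\sup|F_m-F|\le2/\sqrt m$.

\section{Proof for Section \ref{sec:theory}}\label{app:proofs}

Condition \ref{cond:norms} gives the following bounds, which we use without further mention:
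\[
|\bm\omega_{0,j}|_1\le C_A,\qquad|\bm u_{ij}|_1\le1+C_AC_\Sigma,\qquad|P_jy|_1\le C_As_0|y|_\infty\quad(y\in\R^p).
\]

\subsection{Proof of Proposition \ref{prop:identity}}\label{app:identity}

Fix $(i,j)\in\mathcal J_0$ and drop the subscripts on $B,P,\bm\omega,\bm u$.
Since $|(B^\top\Sigma B)^{-1}B^\top DB|_1\le1/2$, the matrix $B^\top\hat\Sigma_nB$ is invertible.
Let $(z,\hat z)$ be either $(\bm\omega,\hat{\bm\omega})$ or $(\bm u,\hat{\bm u})$.
Then $B^\top\hat\Sigma_n\hat z=B^\top\Sigma z$, both sides being $B^\top e_j$ in the first case and $0$ in the second.
Also, $\hat z-z$ lies in the range of $B$, on which $P\Sigma$ is the identity.
Therefore
\[
\hat z-z=P\Sigma(\hat z-z)=-PD\hat z .
\]
This gives $|\hat z-z|_1\le C_As_0|D|_\infty|\hat z|_1\le|\hat z|_1/2$, so $|\hat z|_1\le2|z|_1$ and $|\hat z-z|_1\le Cs_0|D|_\infty$.

Under $H_0$, $\Omega e_j$ lies in the range of $B$, so $\Omega e_j=P\Sigma\Omega e_j=\bm\omega$ and $e_i^\top\Sigma\bm\omega=0$.
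Thus
\[
e_i^\top\hat\Sigma_n\hat{\bm\omega}
=e_i^\top D\hat{\bm\omega}+e_i^\top\Sigma(\hat{\bm\omega}-\bm\omega)
=(e_i-P\Sigma e_i)^\top D\hat{\bm\omega}
=\bm u^\top D\hat{\bm\omega}.
\]
The last claim follows from $T_n^{\mathrm L}=\sqrt n\max_{\mathcal J_0}|\bm u^\top D\bm\omega|$ and $|\bm u^\top D(\hat{\bm\omega}-\bm\omega)|\le Cs_0|D|_\infty^2$. \qed

\subsection{Proof of Proposition \ref{prop:compare}}\label{app:compare}

Put $\lambda=\sqrt{x/\delta}$ and $w=\sqrt{\delta x}$, so that $w=\lambda\delta$ and $\lambda w=x$.
For $z\in\R^q$ and $u\in\R$, define
\[
f(z,u)=\frac1{1+S},\qquad S=e^{-\lambda u}\sum_{a=1}^q\bigl(e^{\lambda z_a}+e^{-\lambda z_a}\bigr).
\]
Since $(1-S)_+\le f\le1\wedge S^{-1}$,
\begin{equation}\label{eq:sandwich}
\one{|z|_\infty\le u-w}-2qe^{-x}\le f(z,u)\le\one{|z|_\infty\le u+w}+e^{-x}.
\end{equation}
Write $\partial_a=\partial/\partial z_a$.
We have $\sum_a|\partial_aS|\le\lambda S$ and $\sum_{a,b}|\partial_a\partial_bS|=\lambda^2S$, whence
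\begin{equation}\label{eq:hessian}
\partial_uf=\frac{\lambda S}{(1+S)^2}\in\Bigl[0,\frac\lambda4\Bigr],
\qquad
\sum_{a,b}|\partial_a\partial_bf|\le\frac{2\lambda^2S^2}{(1+S)^3}+\frac{\lambda^2S}{(1+S)^2}\le3\lambda\,\partial_uf .
\end{equation}

Take $G$ independent of $\xi$, and let
\[
h(t)=\E f\bigl(\sqrt t\,Q+\sqrt{1-t}\,G,\;u+2wt\bigr),\qquad0\le t\le1.
\]
Below, derivatives of $f$ are evaluated at this same point.
They are bounded, which justifies differentiating under the expectation and integrating by parts.
Gaussian integration by parts gives $\E[Q_ag(\xi)]=\E[(M_a\xi)^\top\nabla g(\xi)]$, and $\nabla Q_b=2M_b\xi$.
Using this for $\xi$, and the usual formula for $G$, we get
\[
\E[Q_a\partial_af]=\sqrt t\sum_b\E[\tau_{ab}\,\partial_a\partial_bf],
\qquad
\E[G_a\partial_af]=\sqrt{1-t}\sum_b\Xi_{ab}\,\E[\partial_a\partial_bf].
\]
Let $\varepsilon=\lambda^2\E(|\tau-\Xi|_\infty-\delta)_+$, which equals the last term in the proposition.
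By \eqref{eq:hessian}, for $0<t<1$,
\[
h'(t)=\E\Bigl[2w\,\partial_uf+\frac12\sum_{a,b}(\tau_{ab}-\Xi_{ab})\,\partial_a\partial_bf\Bigr]
\ge2\lambda\,\E\bigl[(\delta-|\tau-\Xi|_\infty)\,\partial_uf\bigr]\ge-\varepsilon .
\]
As $h$ is continuous on $[0,1]$, it follows that $\E f(G,u)\le\E f(Q,u+2w)+\varepsilon$.
Exchanging $Q$ and $G$ in $h$ only changes the sign of the double sum, so $\E f(Q,u)\le\E f(G,u+2w)+\varepsilon$ as well.
Replace $u$ by $u+w$ in these two inequalities and apply \eqref{eq:sandwich} to both sides. \qed

\subsection{Proof of Theorem \ref{thm:ga}}\label{app:ga}

We begin with two routine lemmas.
The first is the standard Chernoff bound for Gaussian quadratic forms; compare \citet[Lemma 1]{lm}.

\begin{lemma}\label{lem:tail}
For a standard Gaussian vector $\xi$, a square matrix $M$ and $x>0$,
\[
\P\bigl(|\xi^\top M\xi-\tr M|>5(|M|_\F\sqrt x+|M|_\op x)\bigr)\le2e^{-x}.
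\]
\end{lemma}

\begin{proof}
Symmetrizing $M$ increases neither norm, so by rotation we may take $M$ diagonal and nonzero.
For $|y|\le1/4$ we have $\log\E e^{y(\xi_1^2-1)}=-y-\frac12\log(1-2y)\le2y^2$.
Let $\sigma=|M|_\F+|M|_\op\sqrt x$ and $s=\sqrt x/(4\sigma)$.
Then $s|M|_\op\le1/4$, so each tail has probability at most $\exp(2s^2|M|_\F^2-5s\sigma\sqrt x)\le e^{x/8-5x/4}\le e^{-x}$.
\end{proof}

\begin{lemma}\label{lem:rates}
(i) Let $\beta\ne1$ and $\kappa=\tilde\beta\wedge1$.
Then $v^2\le C/\kappa$ and $\rho_m^2\le Cm^{-\kappa}/\kappa$ for all $m\ge1$, where $C$ depends only on $C_0$ and a lower bound for $|\beta-1|$.

(ii) For any $\beta>3/4$, if $\Psi(p,n)\le1$, then $L\le n^{1/5}$, $v^2\le C\log n$, and $v\rho_m\le Cm^{-2\theta}$ for all $m\ge\sqrt n$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
(i) We have $\gamma_0\le4C_0^2$, and for $k\ge1$,
\[
\gamma_k\le C_0^2\Bigl\{k^{-\beta}\sum_{h=0}^k(1\vee h)^{-\beta}+\sum_{h>k}h^{-2\beta}\Bigr\}
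\le C_0^2\Bigl(4+\frac1{|\beta-1|}\Bigr)k^{-(1+\tilde\beta)/2}.
\]
If $\beta>1$, then $\tilde\beta>1$, so $\sum_k\gamma_k$ and $\sum_k|k|\gamma_k^2$ are bounded, which suffices.
If $\beta<1$, then $\kappa=\tilde\beta=1-4(1-\beta)$, and comparison with integrals gives
\[
\sum_{k=0}^m\gamma_k\le Cm^{(1-\kappa)/2},\qquad
\sum_{k=1}^mk\gamma_k^2\le Cm^{1-\kappa},\qquad
\sum_{k>m}\gamma_k^2\le Cm^{-\kappa}/\kappa .
\]
These bounds imply (i).

(ii) The hypothesis reads $L^{5\tilde\beta+12}\le n^{\tilde\beta}$, so $L\le n^{1/5}$.
Note that $2\theta\le(1/2)\wedge(\tilde\beta/4)$.
For $\beta\ge1.1$, apply (i).
For $0.9\le\beta<1.1$, apply (i) at $\beta=0.9$, as we may because $\gamma_k$ decreases in $\beta$; then $\kappa/2=0.3\ge2\theta$.
For $\beta<0.9$ we have $\kappa=\tilde\beta$ and $\kappa\log n\ge12\log L>1$.
Hence $1/\kappa\le\log n\le L\le n^{\kappa/12}\le m^{\kappa/4}$, and (i) gives $v^2\le C\log n$ and $v\rho_m\le Cm^{-\kappa/4}\le Cm^{-2\theta}$.
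\end{proof}

\paragraph{Step 1: quadratic forms.}
The sample is a centered Gaussian vector in $\R^{np}$, so we may write $X_t=\Lambda_t\xi$ for $1\le t\le n$, with $\xi\sim N(0,I_{np})$.
Given $y,z\in\R^p$, let $U$ and $V$ be the matrices with rows $y^\top\Lambda_t$ and $z^\top\Lambda_t$.
Then $\sqrt n\,y^\top Dz=\xi^\top M\xi-\tr M$ for $M=(U^\top V+V^\top U)/(2\sqrt n)$, and
\begin{equation}\label{eq:bilinear}
n|M|_\op^2\le|UU^\top|_\op|VV^\top|_\op,
\qquad
n|M|_\F^2\le|U^\top V|_\F^2=\tr(UU^\top VV^\top).
\end{equation}
Here $UU^\top$ is the covariance matrix of $(y^\top X_t)_{t=1}^n$, so its $(s,t)$ entry is at most $|y|_1^2\gamma_{s-t}$ in absolute value, and likewise for $VV^\top$.
The spectral norm of a symmetric matrix is at most its largest absolute row sum.
Hence
\begin{equation}\label{eq:norms}
|M|_\op\le|y|_1|z|_1\,\rho_n,\qquad|M|_\F\le|y|_1|z|_1\,v .
\end{equation}
Taking coordinate vectors for $y$ and $z$, Lemma \ref{lem:tail} yields
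\begin{equation}\label{eq:D}
\P\bigl(\sqrt n|D|_\infty>5(v\sqrt x+\rho_nx)\bigr)\le2p^2e^{-x},\qquad x>0.
\end{equation}

\paragraph{Step 2: the linearized statistic.}
We claim that, for every sample size $n\ge2$,
\begin{equation}\label{eq:linear}
d_G(T_n^{\mathrm L})\le C\sqrt{v\rho_n}\,L^{5/4}+4/n .
\end{equation}
Both \eqref{eq:linear} and \eqref{eq:general} are trivial if $\rho_n\sqrt L>1$, so in Steps 2 and 3 we assume $\rho_n\sqrt L\le1$.

For $a=(i,j)\in\mathcal J_0$, let $M_a$ be the matrix of Step 1 with $(y,z)=(\bm u_{ij},\bm\omega_{0,j})$.
In the notation of Proposition \ref{prop:compare}, $Q=n^{-1/2}\sum_{t=1}^n\mathcal X_t$ and $q\le p^2$.
The mean of the kernel is
\[
\E\tau_{ab}=2\tr(M_aM_b)=\cov(Q_a,Q_b)=\sum_{|k|<n}\Bigl(1-\frac{|k|}n\Bigr)\cov(\mathcal X_{0,a},\mathcal X_{k,b}).
\]
The Gaussian fourth-moment formula gives $|\cov(\mathcal X_{0,a},\mathcal X_{k,b})|\le C\gamma_k^2$, so $|\E\tau-\Xi|_\infty\le C\rho_n^2$.
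Each $\tau_{ab}$ is itself a quadratic form in $\xi$, and by \eqref{eq:norms},
\[
|M_aM_b|_\F\le|M_a|_\op|M_b|_\F\le Cv\rho_n,\qquad|M_aM_b|_\op\le C\rho_n^2 .
\]
For $s\ge1$, apply Lemma \ref{lem:tail} with $x=5Ls$ to each of the at most $p^4$ entries of $\tau$.
Since $\rho_n^2L\le v\rho_n\sqrt L$, we find that $\delta=Cv\rho_n\sqrt L$, with $C$ large enough, satisfies
\[
\P(|\tau-\Xi|_\infty>s\delta)\le2p^4e^{-5Ls}\le2e^{-Ls}.
\]
Integrating over $s\ge1$ gives $\E(|\tau-\Xi|_\infty/\delta-1)_+\le2e^{-L}/L$.
Now use Proposition \ref{prop:compare} with $x=2L$.
The two error terms total at most $3/n^2+4/(pn)\le4/n$, and the threshold moves by $C\sqrt{v\rho_n}\,L^{3/4}$.
Together with \eqref{eq:nazarov}, this proves \eqref{eq:linear}.

\paragraph{Step 3: proof of \eqref{eq:general}.}
By \eqref{eq:D} with $x=2L$, we have $|D|_\infty\le Cv\sqrt{L/n}$ with probability at least $1-1/n$.
We may assume that $vs_0\sqrt{L/n}$ is below a small constant, since otherwise \eqref{eq:general} is trivial.
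Proposition \ref{prop:identity} then applies on this event and gives $|\hat T_n-T_n^{\mathrm L}|\le Cv^2s_0L/\sqrt n$.
Now \eqref{eq:transfer} and \eqref{eq:linear} give \eqref{eq:general}, whose last term absorbs the terms of order $1/n$.

\paragraph{Step 4: proof of \eqref{eq:source}.}
We may assume $\Psi(p,n)\le1$, so that Lemma \ref{lem:rates}(ii) applies.
Observe that $\Psi(p,n)\ge L^{5/4}n^{-\theta}\ge L^{5/4}n^{-1/4}$.
The first term of \eqref{eq:general} is therefore at most $C\Psi(p,n)$.
In the second term, use $v^2s_0\le s_0^2+C\log^2n$.
Since $L\le n^{1/5}$, we have $n^{-1/2}L^{3/2}\log^2n\le CL^{5/4}n^{-1/4}\le C\Psi(p,n)$, and \eqref{eq:source} follows. \qed

\subsection{Proof of Theorem \ref{thm:boot}}\label{app:boot}

We may assume that $\mathfrak R$ is below a small constant.
Then $\Psi(p,n)\le\mathfrak R\le1$, $l\le n/2$, and $n\ge\mathfrak R^{-2}$ is large.
As $\phi\ge2/3$ and $0<\psi\le3$, we have $Cl\ge n^\phi$ and $l\ge\sqrt n\ge L$.
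Moreover, $\phi(1+2\theta)=(3\tilde\beta+4)/((3-\epsilon)\tilde\beta+4)\ge1$, so $l^{-2\theta}\le Cl/n$.
Lemma \ref{lem:rates}(ii) now gives
\begin{equation}\label{eq:bootrates}
v^2\le CL,\qquad v\rho_l+v\rho_n\le Cl/n .
\end{equation}

We make distant blocks independent by the usual truncation of the linear process.
Let $X_t'=\sum_{h=0}^lA_h\epsilon_{t-h}$ and $X_t''=X_t-X_t'$.
Define
\[
D_r=\frac1l\sum_{t=r-l+1}^r\bigl(X_tX_t^\top-\E X_tX_t^\top\bigr),
\qquad
Z_r=\sqrt l\max_{(i,j)\in\mathcal J_0}|\bm u_{ij}^\top D_r\bm\omega_{0,j}|,
\]
and define $D_r'$ and $Z_r'$ in the same way from $X'$.

\paragraph{Step 1: replacing $\hat Z_r$ by $Z_r'$.}
Since $X_tX_t^\top-X_t'X_t'^\top=X_t''X_t^\top+X_t'X_t''^\top$, each entry of $\sqrt l(D_r-D_r')$ is a sum of two centered bilinear forms in jointly Gaussian vectors of length $l$.
In each form, one vector comes from $X$ or $X'$ and has autocovariances bounded by $\gamma_k$.
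The other comes from $X''$ and has all its covariances bounded by $C_0^2\sum_{h>l}h^{-3/2}\le2C_0^2l^{-1/2}$.
By \eqref{eq:bilinear} with $l$ in place of $n$, the associated matrix satisfies
\[
|M|_\op^2\le|M|_\F^2\le Cl^{-1/2}\sum_{|k|<l}\gamma_k\le C\rho_l\le Cl/n .
\]
Apply Lemma \ref{lem:tail} to these forms, and \eqref{eq:D} to the sample and to each block, always with $x=3L$.
By \eqref{eq:bootrates} and a union bound, there is an event $\mathcal A$ of probability at least $1-C/n$ on which, for all $r$,
\[
\sqrt n|D|_\infty\le CL,\qquad\sqrt l|D_r|_\infty\le CL,\qquad\sqrt l|D_r-D_r'|_\infty\le CL\sqrt{l/n}.
\]
On $\mathcal A$ we have $s_0|D|_\infty\le C\mathfrak R$, so Proposition \ref{prop:identity} applies.
Because $\hat Z_r=\sqrt l\max_{\mathcal J_0}|\hat{\bm u}_{ij}^\top(D_r-D)\hat{\bm\omega}_{0,j}|$ and $L\le l$, it gives
\[
|\hat Z_r-Z_r|+|Z_r-Z_r'|
\le C\sqrt l\bigl(|D|_\infty+s_0|D|_\infty|D_r|_\infty+|D_r-D_r'|_\infty\bigr)
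\le\eta:=Cs_0L^{3/2}\sqrt{l/n}.
\]
Note that $\eta\sqrt L\le C\mathfrak R$.

\paragraph{Step 2: the empirical distribution of the $Z_r'$.}
The variable $Z_l$ is the linearized statistic for a sample of size $l$.
Thus \eqref{eq:linear} and \eqref{eq:bootrates} give $d_G(Z_l)\le C\mathfrak R$, and then \eqref{eq:transfer} gives $d_G(Z_l')\le C\mathfrak R$.

Let $F'$ be the empirical distribution function of $Z_l',\dots,Z_n'$.
Since $Z_r'$ depends only on $\epsilon_{r-2l+1},\dots,\epsilon_r$, these variables are i.i.d.\ within each residue class of $r$ modulo $2l$.
Let $m_1,\dots,m_{2l}$ be the class sizes, which sum to $N=n-l+1\ge n/2$.
The Dvoretzky--Kiefer--Wolfowitz and Cauchy--Schwarz inequalities give
\[
\E\sup_u|F'(u)-\P(Z_l'\le u)|\le\frac2N\sum_{k=1}^{2l}\sqrt{m_k}\le2\sqrt{\frac{2l}N}\le4\mathfrak R .
\]
With $H(u)=\P(|G|_\infty\le u)$, it follows that $\E\sup|F'-H|\le C\mathfrak R$.

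\paragraph{Step 3: conclusion.}
On $\mathcal A$ we have $F'(u-\eta)\le\hat F_{n,l}(u)\le F'(u+\eta)$ for all $u$.
By \eqref{eq:nazarov},
\[
\E\sup|\hat F_{n,l}-H|\le\E\sup|F'-H|+C\eta\sqrt L+\P(\mathcal A^c)\le C\mathfrak R .
\]
Finally, $d_G(\hat T_n)\le C\mathfrak R$ by \eqref{eq:source}, and the triangle inequality completes the proof. \qed

\end{document}
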